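# Online Knapsack with Departures: Tight Bounds with Total Weight Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what total weight information is worth in the online knapsack problem with departures. Each item requests an interval of time slots in a knapsack of capacity 1, and its value per unit of weight and time lies in $[L,U]$. Without advance information, the optimal competitive ratio is $\Theta(\log 2\alpha\theta)$, where $\theta=U/L$ and $\alpha$ is the ratio of the longest to the shortest duration. Suppose the algorithm receives a forecast of the total weight requested in each slot, which never exceeds $P$ and is accurate within a known factor $1+\varepsilon$ in every slot. For unrestricted durations and arbitrary arrival order, we prove that the optimal randomized competitive ratio is
$$\Theta\big((1+\varepsilon)\Phi\big),\qquad \Phi=\min\{P,\theta\}\,\log\Big(2+\frac{\log^+(P/\theta)}{\log(2+1/\varepsilon)}\Big).$$
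For fixed $\theta$ and $\varepsilon>0$, the forecast thus reduces an infinite ratio to $\Theta(\log\log P)$. For an exact forecast, unrestricted $P$, and vanishing item weights, the optimal ratio is exactly $2\theta$. For bounded durations and $\varepsilon\le2$, it is $\Theta(\min\{\Phi,\log 2\alpha\theta\})$.

## Introduction

In the online knapsack problem, items arrive one at a time and must be accepted or rejected immediately. For small items with value-to-weight ratios in $[L,U]$, the optimal competitive ratio is $1+\ln\theta$, where $\theta=U/L$. Wu, Bao, and Zhou (2025) asked how much an algorithm gains from knowing or predicting the total weight of the input. They obtained the ratio $1+\mathcal W((\theta-1)/e)$, where $\mathcal W$ is the Lambert function. This has the same order of growth as $1+\ln\theta$. Among their directions for future work is the knapsack problem with departures, in which an item occupies capacity only for a requested period.

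With departures, the total weight becomes a curve: $W(t)$ is the weight of all items requesting slot $t$. Such curves are natural targets for prediction.

1. **Cloud admission control.** A provider can forecast the total demand for each hour, even when it cannot foresee individual jobs.
2. **Advance reservations.** A rental business can forecast the demand for each day without knowing how that demand will be grouped into bookings.

A curve does not identify the items, their values, or their order. Nevertheless, we show that it removes the main obstacle in this problem, which is that a short item can block a much longer one. Without a forecast, this obstacle forces the ratio $\Theta(\log2\alpha\theta)$ for duration ratio $\alpha$ (Sun et al. 2022). Even when $L=U$, no finite ratio is possible for unrestricted durations (Lipton and Tomkins 1994).

We begin with exact curves. The Known Curve Algorithm (KCA) adapts a covering procedure of Buchbinder et al. (2020). Its ratio tends to $2\theta$ as the item weights tend to zero. We prove that $2\theta$ is optimal when the durations, the peak demand, and the arrival order are unrestricted.

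Our main result concerns forecasts that have peak at most $P$ and are accurate within a factor $1+\varepsilon$ in every slot. The randomized Forecast Curve Algorithm (FCA) is $O((1+\varepsilon)\Phi)$-competitive, with $\Phi$ as in the abstract. It handles indivisible items of any weight up to the capacity, of any duration, and in any order. We prove a matching lower bound for all $\theta$, $\varepsilon$, and $P$. For fixed $\theta$ and unrestricted durations, the results are as follows.

| Information | Optimal ratio as $P\to\infty$ |
|---|---|
| None | infinite |
| Forecast with fixed error $\varepsilon>0$ | $\Theta(\log\log P)$ |
| Forecast with error $\varepsilon\le P^{-\Omega(1)}$ | $\Theta(1)$ |
| Exact curve, vanishing item weights | $2\theta$ |

We also show that accuracy in every slot cannot be replaced by accuracy on average.

Finally, the Bounded Duration Algorithm (BDA) keeps the $O(\log2\alpha\theta)$ guarantee when the forecast is wrong. For $\varepsilon\le2$, its ratio under accurate forecasts is optimal up to a constant factor in all four parameters. This holds even if items arrive in order of their starting times.

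## Literature Review

El-Yaniv et al. (2001) studied a known horizon in one-way trading. Wang et al. (2025) added rate limits and horizon predictions. In these models, as in that of Wu, Bao, and Zhou (2025), capacity is never released.

For reusable capacity, Lipton and Tomkins (1994) proved a logarithmic lower bound for maximizing the total length of accepted intervals. Awerbuch, Azar, and Plotkin (1993) obtained logarithmic upper bounds for small requests using exponential prices. Sun et al. (2022) established the order $\log\alpha\theta$ for knapsacks with departures. Ekbatani et al. (2025) and Chen et al. (2026) obtained the optimal leading term for large capacities. All of these ratios grow with $\alpha$. Borodin, He, and Mottu (2026) obtain constant ratios for length-proportional values when decisions can be revoked or jobs are announced sufficiently early.

### Learning-Augmented Online Algorithms

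Work on interval scheduling with predictions has used a predicted set of requests (Boyar et al. 2023) or advice about individual requests (Karavasilis 2025; Antoniadis et al. 2025). We use only aggregate demand.

The closest work is by Buchbinder et al. (2020). They study dynamic bin packing, where all items must be served and machine time is minimized. They show that the exact future load curve allows a constant ratio, by constructing covers of bounded load online. Our filter is a version of their procedure, and Theorem 1 is essentially their covering idea applied to admission control.

We also use the online interval coloring of Kierstead and Trotter (1981), extended to weights by Azar et al. (2006). Filtering requests and then selecting randomly among the survivors appears in Leonardi et al. (2001). The new parts are the treatment of inexact curves through random windows and the lower bounds against algorithms that hold a forecast.

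## Problem Formulation

A knapsack has capacity 1 in each slot of $[T]=\{1,\dots,T\}$. On arrival, item $i$ reveals an interval $I_i\subseteq[T]$, a weight $w_i\in(0,1]$, and a value $v_i$. Its *volume* is $w_i|I_i|$, and its *density* $v_i/(w_i|I_i|)$ lies in $[L,U]$, where $L>0$. The offline problem is
$$\max\sum_i v_ix_i\quad\text{s.t.}\quad\sum_{i:\,t\in I_i}w_ix_i\le1\ \ \forall t\in[T],\qquad x_i\in\{0,1\}.$$
Online decisions are irrevocable. The arrival order is arbitrary, which allows advance reservations. We speak of *start order* when the first slots of successive items are nondecreasing.

The *load* of a set $A$ of items is $W_A(t)=\sum_{i\in A:\,t\in I_i}w_i$, and $W$ denotes the load of the whole input. A forecast is a function $\hat W:[T]\to[0,P]$, where $P\ge1$. It is *$\varepsilon$-accurate* if
$$\hat W(t)\le W(t)\le(1+\varepsilon)\hat W(t)\qquad\forall t\in[T].\tag{1}$$
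A two-sided multiplicative guarantee takes this form after rescaling. The algorithm knows $L,U,P,\varepsilon$, and $\hat W$ in advance.

A randomized algorithm is $R$-competitive if $\mathrm{OPT}\le R\cdot\mathbb E[\mathrm{ALG}]$ on every admissible input, fixed in advance. Let $R^*(\theta,\varepsilon,P)$ be the infimum of the ratios achievable over all horizons, forecasts, and inputs satisfying (1). Define $R^*(\theta,\varepsilon,P,\alpha)$ in the same way when the durations $|I_i|$ lie in a known range $[D,\alpha D]$, where $D$ is any positive integer.

We write $\log$ for the binary logarithm and $\log^+x=\max\{0,\log x\}$. Set
$$B=2+\frac1\varepsilon,\qquad H=\frac{\log^+(P/\theta)}{\log B},\qquad \Phi=\min\{P,\theta\}\log(2+H),$$
with $H=0$ when $\varepsilon=0$. The hidden constants in the theorems are absolute. They are large, and we have not optimized them. All proofs follow the references.

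## Known Curve Algorithm (KCA)

The fill-up rule of Wu, Bao, and Zhou accepts items once further rejections would leave the knapsack underfilled. With departures, each slot has its own budget for rejections. Algorithm 1 enforces these budgets on a set $S$ of slots, with target load $b$.

**Algorithm 1: Filter$(S,b)$**

1. Set $r(t)=0$ for all $t\in S$.
2. When item $i$ arrives, test whether $r(t)+w_i\le\max\{0,\hat W(t)-b\}$ for all $t\in I_i\cap S$.
3. If so, discard the item and add $w_i$ to these counters. Otherwise, keep it.

An item that misses $S$ is always discarded. When all weights are at most $\delta<1/2$, KCA accepts the items kept by Filter$([T],\frac12-\delta)$.

### Competitive Analysis of KCA

The filter never checks the capacity. Its load is controlled by an elementary property of intervals.

**Lemma 1.** *If every item of $A$ contains a slot $t$ with $W_A(t)\le c$, then $W_A\le2c$ everywhere.*

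**Lemma 2.** *Suppose (1) holds and all weights are at most $\delta$. The set $A$ kept by Filter$(S,b)$ satisfies*
$$W_A(t)\ge\min\{W(t),b\}\quad\forall t\in S,\qquad W_A(t)\le2\big(b+\delta+\varepsilon\max_S\hat W\big)\quad\forall t\in[T].$$

**Theorem 1 (Upper Bound).** *If $\hat W=W$ and all weights are at most $\delta<1/2$, then KCA is feasible and $2\theta/(1-2\delta)$-competitive.*

**Theorem 2 (Optimality).** *Suppose $\hat W=W$, and the durations, the peak, and the arrival order are unrestricted. No randomized algorithm has a ratio below $2\theta$, even for arbitrarily small or divisible items.*

## Forecast Curve Algorithm (FCA)

With an inexact forecast, the filter works well on slots whose forecasts lie within a factor $B$ of each other. We therefore group the slots by magnitude.

Call a slot *light* if $\hat W(t)\le\theta$, and *heavy* otherwise. Let $h=\max\{1,\lceil H\rceil\}$. For $\varepsilon>0$, divide the heavy slots into the classes
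$$S_j=\{t:b_j<\hat W(t)\le Bb_j\},\qquad b_j=\theta B^{j-1},\qquad j\in[h].$$
For $\varepsilon=0$, let $S_1$ contain all heavy slots and set $b_1=\theta$.

The output of one filter can be made feasible by online coloring.

**Lemma 3 (Packing).** *For every $c\ge1$, there is a randomized online procedure Pack$(c)$ that always selects a feasible set. If its input has load at most $c$ everywhere, it selects each item with probability at least $1/(20c)$.*

The difficulty is that the classes can interleave arbitrarily, so items kept for one class block those kept for another. Serving one random class would lose a factor $h$. The next lemma loses only $O(\log2h)$, by dividing time among the classes before any item arrives.

**Lemma 4 (Random Windows).** *Let $S_1,\dots,S_h$ be disjoint sets containing $N$ slots in total, and let $q=\lceil\log h\rceil$. There is a set $G\subseteq\bigcup_jS_j$ with $|G|\ge N/2$, and a random family of disjoint intervals, called windows, with labels in $[h]$, such that for every interval $I$ and every $j$,*
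$$\Pr[I\text{ lies in a window labeled }j]\ge\frac{|I\cap S_j\cap G|}{8(2q+1)\,|I|}.$$

**Algorithm 2: FCA**

1. Toss a fair coin.
2. On heads, pass every item containing a light slot to Pack$(2(1+\varepsilon)\min\{P,\theta\})$. Accept exactly the selected items.
3. On tails, draw the windows of Lemma 4. For each $j$, run Filter$(S_j,b_j)$ on the whole input and pass its output to an independent copy of Pack$(6(1+\varepsilon)b_j)$. Accept an item exactly when, for some $j$, it lies in a window labeled $j$ and copy $j$ selects it.

The windows are disjoint, so FCA is feasible whether or not (1) holds.

### Analysis of FCA

**Theorem 3 (Upper Bound).** *With an $\varepsilon$-accurate forecast, FCA is $O((1+\varepsilon)\Phi)$-competitive.*

**Theorem 4 (Optimality).** *For all $\theta\ge1$, $\varepsilon\ge0$, and $P\ge1$,*
$$R^*(\theta,\varepsilon,P)=\Theta\big((1+\varepsilon)\Phi\big).$$
*The lower bound also holds for arbitrarily small or divisible items.*

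For large $\varepsilon$, the lower bound must show that two losses multiply. The forecast error hides about $\varepsilon$ duration scales within a class. The interleaving of classes hides which of about $\log H$ patterns will cover each class. We combine these losses in a recursive construction.

The next result explains why (1) is imposed slot by slot.

**Theorem 5 (Average Accuracy Is Insufficient).** *Fix $\delta>0$. With unrestricted durations, no randomized algorithm has a finite ratio on the inputs with $L=U$, $\hat W\equiv1$, and $\sum_t|W(t)-\hat W(t)|\le\delta T$.*

## Bounded Duration Algorithm (BDA)

When durations lie in $[D,\alpha D]$, we can protect against an inaccurate forecast by mixing FCA with exponential prices in the style of Awerbuch, Azar, and Plotkin. Call the multiples of $D$ in $[T]$ *checkpoints*.

**Algorithm 3: BDA, with parameter $\lambda\in(0,1)$**

1. With probability $\lambda$, run FCA. Otherwise, proceed as follows.
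2. Give checkpoint $t$ the price $\pi_t=LD(2^{y_t}-1)$, where $y_t$ is the weight kept there so far.
3. Keep item $i$ if $v_i$ is at least $w_i$ times the total price of its checkpoints.
4. Pass the kept items to Pack$(4\log2\alpha\theta)$, and accept the selected items.

### Competitive Analysis of BDA

**Theorem 6 (Consistency and Robustness).** *BDA is $O((1+\varepsilon)\Phi/\lambda)$-competitive when (1) holds. It is $O(\log(2\alpha\theta)/(1-\lambda))$-competitive for every forecast.*

**Theorem 7 (Optimality).** *For all $\theta,P,\alpha\ge1$ and $0\le\varepsilon\le2$,*
$$R^*(\theta,\varepsilon,P,\alpha)=\Theta\big(\min\{\Phi,\log2\alpha\theta\}\big).$$
*The lower bound holds in start order, and also for arbitrarily small or divisible items.*

In this range, a forecast gives an asymptotic improvement exactly when $\Phi=o(\log2\alpha\theta)$.

## Conclusion

For a knapsack with departures, a forecast of total weight that is accurate in every slot removes the dependence on durations. The optimal ratio is then linear in $\min\{P,\theta\}$ and in $1+\varepsilon$, with a further factor that is at most doubly logarithmic in the peak.

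Two of our lower bounds use advance reservations: Theorem 2, and Theorem 4 for $\varepsilon>2$. We leave their start-order counterparts open, as well as the joint dependence on $\alpha$ and large $\varepsilon$.

## Tools for the Lower Bounds

Each lower bound fixes a forecast and a finite distribution over admissible inputs. By averaging, it suffices to bound the expected value of every deterministic algorithm.

A *batch* is a group of identical unit-weight items arriving consecutively. A *stream* is a sequence of batches. A *relaxed algorithm* assigns each batch a nonnegative amount online, keeping the total amount in every slot at most 1. Its volume is the sum, over batches, of amount times length. Relaxed algorithms can simulate algorithms for divisible items, or for items cut into equal small pieces, so our bounds cover those models too.

For a random stream $X$, let $\operatorname{on}(X)$ be the supremum of the expected volumes of relaxed algorithms. Suppose independent streams $X$ and $Y$ have densities $U$ and $L$, and are concatenated or merged in start order. Conditioned on either stream, an algorithm acts as a relaxed algorithm on the other. Hence
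$$\mathbb E[\mathrm{ALG}]\le U\operatorname{on}(X)+L\operatorname{on}(Y).\tag{2}$$
By the same conditioning, $\operatorname{on}$ is subadditive over independent streams placed side by side.

Our basic construction repeats the classical nested-interval lower bound until it covers the horizon. Fix integers $K\ge0$ and $\beta\ge2$. We use $\beta=2$ except in Theorem 5. Let $J\in\{0,\dots,K\}$ satisfy $\Pr[J\ge k]=\beta^{-k}$ for $0\le k\le K$. Then
$$\mathbb E[\beta^J]=1+K(1-1/\beta)\ge(K+2)/2.$$
Cut $[n]$ from left to right into *blocks* of lengths $\beta^J$, using independent copies of $J$ and truncating the last block.

**Lemma 5.** *Let $n\ge\beta^K$. Suppose each slot $s$ has a fixed list of batches starting at $s$, with nondecreasing ranks in $\{0,\dots,K\}$, and a batch of rank $k$ has length at most $\beta^k$. A block starting at $s$ with exponent $J$ presents the batches of rank at most $J$ from that list. The resulting stream $X$ satisfies $\operatorname{on}(X)\le4n/(K+2)$.*

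*Proof.* Condition on the earlier blocks. The amounts that the algorithm would assign along the current list are then fixed. They sum to at most 1, because all batches contain $s$ and the whole list appears with positive probability. A batch of rank $k$ appears with probability $\beta^{-k}$, so the expected volume from this block is at most 1.

The untruncated block lengths sum to at most $2n$. By Wald's identity, the expected number of blocks is at most $4n/(K+2)$. ∎

The *renewal stream* $X(n,K)$ uses one item of each rank $k$, with interval $[s,s+\beta^k-1]\cap[n]$. It is in start order, and its load lies between 1 and $K+1$. The last items of its blocks partition $[n]$. Therefore any input containing this stream at density $U$ has $\mathrm{OPT}\ge Un$.

## Complete Proof for KCA

### Proof of Lemma 1

Call $t$ a witness if $W_A(t)\le c$. Fix a slot $z$. Every item of $A$ containing $z$ contains a witness. It therefore contains the nearest witness at or before $z$, or the nearest witness at or after $z$. The items through these two slots weigh at most $2c$ in total. ∎

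### Proof of Lemma 2

For $t\in S$, the final counter satisfies $W_A(t)=W(t)-r(t)$. The first claim follows from $r(t)\le\max\{0,\hat W(t)-b\}$ and $\hat W\le W$.

Every kept item contains a slot $t\in S$ at which its test failed. Counters never decrease, so finally $r(t)>\hat W(t)-b-\delta$. Thus $W_A(t)<\varepsilon\hat W(t)+b+\delta$. Lemma 1 gives the second claim. ∎

### Proof of Theorem 1

Apply Lemma 2 with $\varepsilon=0$ and $b=\frac12-\delta$. The accepted load is at most 1, and
$$\mathrm{KCA}\ge L\sum_t\min\{W(t),b\}\ge bL\sum_t\min\{W(t),1\}\ge\frac b\theta\,\mathrm{OPT}.\qquad∎$$

### Proof of Theorem 2

Choose $T=2n+1\ge2^K$ with $n\ge1$, and let $z=n+1$. Announce
$$\hat W(t)=(K+1)\min\{t,T+1-t\}\quad(t\ne z),\qquad\hat W(z)=(K+1)T.$$
First present $X=X(T,K)$ at density $U$.

The deficit $d=\hat W-W_X$ is a nonnegative integer function. It is nondecreasing before $z$ and nonincreasing after $z$, and $d(z)\ge d(z-1)+d(z+1)$. Fill it with unit-weight items of density $L$. For each $s<z$, present $d(s)-d(s-1)$ items on $[s,z]$, where $d(0)=0$. Treat the right side symmetrically, and fill the remaining deficit with items on $\{z\}$. Now $W=\hat W$.

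All the added items contain $z$ and have length at most $n+1$, so they yield at most $L(n+1)$. By Lemma 5,
$$\mathbb E[\mathrm{ALG}]\le\frac{4UT}{K+2}+L(n+1),\qquad\mathrm{OPT}\ge UT.$$
As $K\to\infty$, the resulting lower bound tends to $2\theta$. ∎

## Complete Proof for FCA

### Proof of Lemma 3

We give the Kierstead–Trotter argument in the form needed here. Treat *small* items, with $w_i\le1/4$, separately from the remaining *large* items. During the construction, count each large item as having weight $1/4$.

Within its group, assign item $i$ the least level $k\ge1$ with the following property: in every slot of $I_i$, item $i$ and the earlier items of levels at most $k$ together weigh at most $k/4$.

If $i$ has level $k$, it contains a slot $t$ where the earlier items of lower levels weigh more than $(k-1)/4-w_i\ge(k-2)/4$. For $k=1$, any slot will do. When the last level-$k$ item through $t$ is placed, the levels up to $k$ weigh at most $k/4$ there. Hence level $k$ has final load less than $1/2$ at $t$.

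For small items, Lemma 1 now shows that each level is feasible.

For large items, $t$ belongs to no other item of the level. Thus no item of a level contains another, and by Lemma 1 at most two of them share any slot. An item therefore meets at most two others of its level, one at each endpoint. Greedy online coloring splits the level into three families of disjoint intervals.

The first $\lceil4c\rceil$ levels give $4\lceil4c\rceil\le20c$ feasible sets. Pack$(c)$ chooses one of their indices uniformly in advance. If the input load is at most $c$, no item receives a higher level. ∎

### Proof of Lemma 4

For $j\in[h]$ and $1\le k\le q$, let $O_{j,k}$ be the union of all intervals $I\subseteq[T]$ with $|I\cap S_j|\ge2^{-k}|I|$. Take a minimal subfamily with this union. Each member has a private slot, so by Lemma 1 no slot lies in more than two members. This gives the Hardy–Littlewood estimate
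$$|O_{j,k}|\le2^{k+1}|S_j|.$$

Form a multiset of intervals as follows. For each $j$, include one copy of $[T]$, and for each $k$ include $2^{q-k}$ copies of every maximal interval of $O_{j,k}$. Label all these copies $j$. If $F(t)$ counts the copies containing $t$, then
$$\sum_{t\in\bigcup_jS_j}F(t)\le hN+\sum_{j,k}2^{q-k}|O_{j,k}|\le2^q(2q+1)N.$$
Let $G$ consist of the slots of $\bigcup_jS_j$ with $F(t)\le2^{q+1}(2q+1)$. Markov's inequality gives $|G|\ge N/2$.

Delete all copies that miss $G$. By Lemma 1, every slot now lies in at most $C=2^{q+2}(2q+1)$ copies. Color the copies with $C$ colors so that intersecting copies get different colors; greedy coloring by left endpoint does this. The windows are a uniformly random color class. A labeled interval with $a$ surviving copies is a window with probability $a/C$.

Fix $I$ and $j$ with $I\cap S_j\cap G\ne\emptyset$, since otherwise there is nothing to prove. Every copy containing $I$ survives. Put $\sigma=|I\cap S_j|/|I|$.

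- If $\sigma\le2^{-q}$, the copy of $[T]$ labeled $j$ is chosen with probability $1/C\ge\sigma/(4(2q+1))$.
- Otherwise, choose $k\in[q]$ with $2^{-k}<\sigma\le2^{1-k}$. Then $I$ lies in a maximal interval of $O_{j,k}$. That interval is chosen with label $j$ with probability at least $2^{q-k}/C\ge\sigma/(8(2q+1))$. ∎

### Proof of Theorem 3

Let $V_0$ and $V_1$ be the expected values of FCA given heads and tails, respectively.

By (1) and Lemma 1, the items containing a light slot have load at most $2(1+\varepsilon)\min\{P,\theta\}$. By Lemma 3, their total value is at most $40(1+\varepsilon)\min\{P,\theta\}V_0$.

For a nonempty class $S_j$, let $A_j$ be the output of its filter. On $S_j$ we have $\varepsilon\hat W\le(1+2\varepsilon)b_j$, and also $b_j\ge1$. Lemma 2 with $\delta=1$ gives
$$W_{A_j}\ge b_j\ \text{ on }S_j,\qquad W_{A_j}\le6(1+\varepsilon)b_j\ \text{ everywhere}.$$
The sets $A_j$ are deterministic, and the windows are independent of the copies of Pack. Each item lies in at most one window. If there are $N$ heavy slots, Lemmas 3 and 4 therefore give
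$$
\begin{aligned}
V_1&\ge\sum_j\sum_{i\in A_j}\frac{Lw_i|I_i|}{120(1+\varepsilon)b_j}\cdot\frac{|I_i\cap S_j\cap G|}{8(2q+1)|I_i|}\\
&=\frac{L}{960(1+\varepsilon)(2q+1)}\sum_j\sum_{t\in S_j\cap G}\frac{W_{A_j}(t)}{b_j}\ \ge\ \frac{LN}{1920(1+\varepsilon)(2q+1)}.
\end{aligned}
$$
The items of an optimal solution that contain no light slot have total value at most $UN$. Consequently,
$$\mathrm{OPT}\le40(1+\varepsilon)\min\{P,\theta\}V_0+1920(1+\varepsilon)(2q+1)\theta V_1.$$
If $P\le\theta$, there are no heavy slots and the second term is unnecessary. Since $2q+1=O(\log(2+H))$ and FCA earns $(V_0+V_1)/2$, the theorem follows. ∎

### Proof of Theorem 4

The upper bound is Theorem 3. For $\varepsilon\le2$, the lower bound follows by taking $\alpha$ large in Theorem 7, which is proved independently below. For $\varepsilon>2$, we need the following construction.

**Lemma 6.** *Let $m\ge1$ and $K\ge0$ be integers, and let $d=(m-1)2^m$. For arbitrarily large $T$, there are a function $f:[T]\to[1,2^d]$ and a random stream $Y$ such that always $f\le W_Y\le2(K+1)f$, and*
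$$\operatorname{on}(Y)\le\frac{9T}{m(K+2)}.$$

*Proof.* Put $\rho=4/(m(K+2))$, and choose $\eta>0$ with $3d\eta\le\rho/4$. The integers $n$ and $r$ will be chosen large.

**One layer.** Define binary words by
$$Q_0=1,\qquad Q_k=\big(0^{|Q_{k-1}|}\,Q_{k-1}\big)^n\quad(1\le k\le m),$$
where powers denote repetition. Each of the $n$ repeated factors of $Q_k$ is a *$k$-period*. Its first $|Q_{k-1}|$ zeros form its *gap*. Every zero of $Q_m$ belongs to exactly one gap, and the ones form a $2^{-m}$ fraction of the letters. Let $Q=(Q_m)^r$ and $M=|Q|$. We call the positions of $Q$ *cells*.

Generate a random stream on the cells, called a *layer*. Independently for each copy of $Q_m$, choose a type $k$ uniformly from $[m]$. In each of its constituent copies of $Q_k$, run an independent renewal stream $X(n,K)$, treating the $k$-periods as slots. A layer covers every 1-cell at least once, and every cell at most $K+1$ times.

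**Prices.** Give a 0-cell $c$ the price $a_c=2^{K+1}$ if it lies in the gap of the first period of a block with $J=K$. Otherwise set $a_c=0$. All sums over $c$ below range over the 0-cells. If a relaxed algorithm assigns total amount $y_c$ to the layer's batches containing $c$, then
$$\mathbb E[\text{volume from the layer, measured in cells}]\le\mathbb E\sum_ca_cy_c.\tag{3}$$
To see this, condition on the types and on the history before a block of type $k$. Let $x_0,\dots,x_K$ be the amounts that the algorithm would assign in this block. Its expected volume there is at most $2|Q_{k-1}|\sum_ix_i$. With probability $2^{-K}$, all $|Q_{k-1}|$ cells in the gap of the block's first period have price $2^{K+1}$ and carry the amount $\sum_ix_i$. So the block's expected contribution to $\sum_ca_cy_c$ is exactly $2|Q_{k-1}|\sum_ix_i$. Summing over blocks proves (3).

Let $u_s$ be the probability that a block of the renewal stream starts at position $s$. For independent positive integer steps with finite mean $\mu$ and support of greatest common divisor 1, the renewal theorem states that $u_s\to1/\mu$ (Feller 1968, Chapter XIII). Here $\mu=(K+2)/2$.

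A cell in the gap of the $s$th period of a copy of $Q_k$ has
$$\mathbb Ea_c=\frac1m\cdot u_s\cdot2^{-K}\cdot2^{K+1}=\frac{2u_s}m,$$
which tends to $\rho$ as $s\to\infty$. The 0-cells are equally divided among the indices $s\in[n]$. We can therefore fix $n$ so large that
$$\sum_c|\mathbb Ea_c-\rho|\le\eta M.\tag{4}$$
The total price $Z=\sum_ca_c$ then has mean at most $(\rho+\eta)M$. It is a sum of $r$ independent, identically distributed bounded variables. For large $r$ we have $\mathbb E|Z-\mathbb EZ|\le\eta M$, and hence
$$\mathbb E\max\{0,Z-\rho M\}\le2\eta M.\tag{5}$$

**Recursion.** Let $Y_0=X(2^K,K)$, with horizon $T_0=2^K$ and $f_0\equiv1$. To construct $Y_{j+1}$, expand each cell of $Q$ into $T_j$ slots, so that $T_{j+1}=MT_j$. In each 0-cell in turn, present an independent copy of $Y_j$ with all batch sizes doubled. Afterwards, present an independent layer. Set $f_{j+1}=2f_j$ inside each 0-cell and $f_{j+1}=1$ inside each 1-cell. Induction gives
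$$1\le f_j\le2^j,\qquad f_j\le W_{Y_j}\le(K+1)(2f_j-1).$$

For a relaxed algorithm, let $p\le1$ denote the largest total amount that it assigns to any slot. We claim that every relaxed algorithm on $Y_j$ satisfies
$$\mathbb E[\text{volume}]\le T_j(\rho\,\mathbb Ep+e_j),\tag{6}$$
where $e_0=4/(K+2)$ and $e_{j+1}=(1-2^{-m})e_j+3\eta$.

The case $j=0$ follows from Lemma 5. Now consider an algorithm on $Y_{j+1}$. Let $p_c$ be the peak of the amounts assigned to the copy of $Y_j$ in cell $c$. Conditioning on the earlier copies and applying (6), the expected volume from this copy is at most $T_j(\rho\,\mathbb Ep_c+e_j)$.

The copy arrives before the final layer, so $p_c$ is independent of that layer's price $a_c$. Therefore
$$\rho\,\mathbb Ep_c\le\mathbb E[a_cp_c]+|\mathbb Ea_c-\rho|.$$
The final layer adds $y_c$ to every slot of cell $c$, so $p_c+y_c\le p$. By (3), (4), and (5),
$$
\begin{aligned}
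\frac{\mathbb E[\text{volume}]}{T_j}
&\le\mathbb E\sum_ca_c(p_c+y_c)+\eta M+(1-2^{-m})Me_j\\
&\le\mathbb E[pZ]+\eta M+(1-2^{-m})Me_j\\
&\le M(\rho\,\mathbb Ep+e_{j+1}).
\end{aligned}
$$
This proves (6).

Finally, $(1-2^{-m})^d\le\exp(1-m)\le1/m$. Hence $e_d\le\rho+3d\eta\le5\rho/4$, and $\operatorname{on}(Y_d)\le9\rho T_d/4$. Placing independent copies of $Y_d$ side by side gives arbitrarily large horizons. ∎

We now finish Theorem 4 for $\varepsilon>2$. Let $m=1$ if $H<4$, and $m=\lfloor\frac12\log H\rfloor$ otherwise. Set
$$K=\Big\lfloor\frac{1+\varepsilon}3\Big\rfloor-1,\qquad a=\lfloor m\min\{P,\theta\}\rfloor,\qquad K'=a(K+1)-1.$$
Take $Y$ and $f$ from Lemma 6 with $T\ge2^{K'}$, and announce $\hat W=af$.

This forecast is at most $P$. If $H<4$, then $d=0$ and $a\le P$. If $H\ge4$, then
$$a2^d\le\theta\,2^{m2^m}\le\theta\,2^{4^m}\le\theta B^H=P.$$

Present $Y$ at density $L$, with its batch sizes multiplied by $a$. Then present an independent $X(T,K')$ at density $U$. The forecast is $\varepsilon$-accurate, because
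$$\hat W\le W\le2(K+1)\hat W+a(K+1)\le3(K+1)\hat W\le(1+\varepsilon)\hat W.$$
Using (2) and $a\le m\theta$,
$$\mathbb E[\mathrm{ALG}]\le\frac{4UT}{a(K+1)}+\frac{9LT}{m(K+2)}\le\frac{13UT}{a(K+1)}.$$
Since $\mathrm{OPT}\ge UT$ and $m=\Omega(\log(2+H))$, the ratio is at least $a(K+1)/13=\Omega((1+\varepsilon)\Phi)$. ∎

### Proof of Theorem 5

Use $X(T,K)$ with an integer base $\beta\ge1+2/\delta$ and $T=\beta^K$. The last items of the blocks give load exactly 1. In a block with exponent $J$, the other items have total length at most $\beta^J/(\beta-1)$. The untruncated block lengths sum to at most $2T$, so
$$\sum_t|W(t)-1|\le\frac{2T}{\beta-1}\le\delta T.$$
By Lemma 5, the ratio is at least $(K+2)/4$, and $K$ is arbitrary. ∎

## Complete Proof for BDA

### Proof of Theorem 6

The first claim follows from Theorem 3. For the second, let $V$ be the value kept by the price rule.

Item $i$ contains at least one and at most $2|I_i|/D$ checkpoints. Since $2^{w_i}-1\le w_i$, keeping it raises the total price by at most
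$$w_i\sum_{\text{checkpoints }t\in I_i}(\pi_t+LD)\le v_i+2Lw_i|I_i|\le3v_i.$$
The final prices therefore sum to at most $3V$. An item that is not kept is worth at most its weight times the final total price of its checkpoints. By feasibility, such items contribute at most $3V$ to an optimal solution. Thus $\mathrm{OPT}\le4V$.

Just before an item is kept, each of its checkpoints satisfies $\pi_t\le U\alpha D$, so $y_t\le\log(1+\alpha\theta)$. The kept load at a checkpoint therefore never exceeds $2\log2\alpha\theta$. By Lemma 1, it is at most $4\log2\alpha\theta$ everywhere. Lemma 3 shows that this branch is $320\log(2\alpha\theta)$-competitive. ∎

### Proof of Theorem 7

The upper bound is Theorem 6 with $\lambda=1/2$. For the lower bound, take $D=1$. All three constructions below are in start order.

**Case 1: $\theta\ge\alpha$.** Since $\Phi\le2P$ and $\log2\alpha\theta\le2\log2\theta$, it suffices to prove a bound of $\Omega(\min\{P,\log2\theta\})$.

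Let $K=\lfloor\min\{P,\log2\theta\}\rfloor-1$. Use a single slot with the exact forecast $K+1$. Draw $J$ as before. Present unit-weight items of densities $L,2L,\dots,2^JL$, followed by $K-J$ unit-weight items of density $L$.

The amounts that an algorithm would assign along the increasing sequence sum to at most 1, and density $2^kL$ appears in it with probability $2^{-k}$. So this sequence yields expected value at most $L$. The remaining items yield at most $L$. Since $\mathbb E[\mathrm{OPT}]=L(K+2)/2$, the ratio is at least $(K+2)/4$.

In the other two cases, $\theta<\alpha$, so it suffices to prove a bound of $\Omega(\min\{\Phi,\log2\alpha\})$.

**Case 2: $\theta<\alpha$ and $H<8$.** Here $\Phi\le4\min\{P,\theta\}$. Let
$$K=\lfloor\min\{P,\theta,\log2\alpha\}\rfloor-1,\qquad T=2^K,\qquad\hat W\equiv K+1.$$
Present $X(T,K)$ at density $U$. After its items starting at slot $t$, present unit-weight items of density $L$ on $\{t\}$ until the load there is $K+1$. The forecast is exact.

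The added items depend only on items already presented, so they give no further information when a later item of $X(T,K)$ arrives. By Lemma 5 and $\theta\ge K+1$,
$$\mathbb E[\mathrm{ALG}]\le\frac{4UT}{K+2}+LT\le\frac{5UT}{K+1}.$$
The ratio is at least $(K+1)/5$.

**Case 3: $\theta<\alpha$ and $H\ge8$.** Now $\varepsilon>0$ and $P=\theta B^H$. Set
$$\ell=\lfloor\log H\rfloor-2,\qquad K=\min\{\lfloor\log\alpha\rfloor,\lfloor\theta\ell\rfloor\},\qquad m=\min\{\ell,K\},\qquad g=\lceil1+2/\varepsilon\rceil.$$
On $2^m$ slots, use the descending forecast
$$\hat W(t)=(K+1)\,g^{\,2^m-t+1}.$$
We have $g\le B^2$ and $K+1\le\theta(\ell+1)\le\theta B^\ell$. The peak is therefore at most $\theta B^{\ell+2^{\ell+1}}\le\theta B^H=P$.

Cut these slots into random blocks as before, with $m$ in place of $K$. A block starting at $s$ presents, for each of its slots $t$ in increasing order, a batch of $\hat W(t)$ items on $[s,t]$. This batch has rank $\lceil\log(t-s+1)\rceil$, so Lemma 5 applies. The load at $t$ is at least $\hat W(t)$ and at most
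$$\hat W(t)\,(1+g^{-1}+g^{-2}+\cdots)\le(1+\varepsilon/2)\hat W(t).$$

Place $2^{K-m}$ independent copies of this construction side by side, at density $L$. They occupy $T=2^K\le\alpha$ slots. Merge them in start order with an independent $X(T,K)$ at density $U$. This adds at most $K+1\le(\varepsilon/2)\hat W(t)$ to each load, so (1) holds.

By the choice of $m$, we have $\theta(m+2)\ge K+2$. Inequality (2) gives
$$\mathbb E[\mathrm{ALG}]\le\frac{4UT}{K+2}+\frac{4LT}{m+2}\le\frac{8UT}{K+2}.$$
Since $\mathrm{OPT}\ge UT$ and $\theta\ell=\Omega(\Phi)$, the ratio is at least $(K+2)/8=\Omega(\min\{\Phi,\log2\alpha\})$. ∎
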